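# SHARP MAXIMUM-NORM BOUNDS FOR DETERMINISTIC ALTERNATING DIRECTION METHODS WITH SELF-ADAPTIVE QUADRATIC PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an alternating direction method can gain by changing its quadratic penalty during the run, when accuracy is measured in the maximum norm. For separable convex programs and monotone variational inequalities with $l$ coupling constraints and known bounds on a primal–dual solution, a diagonal self-adaptive rule gives error $O(\sqrt l/k^{3/2})$ for a budget of $k\le l^{1-\delta}$ iterations, with $\delta>0$ fixed. Our main result is a matching lower bound for large $l$ and $l^{1/3}\le k\le l/40$. It holds for every deterministic method that accesses the blocks only through subproblems with quadratic penalties, even if the penalty matrices are dense and the blocks are two affine subspaces. In the same deterministic black-box model, constant-factor maximum-norm regression needs $\Omega(l^{1/3})$ weighted least-squares solves, and finding a nonnegative solution of a strictly feasible linear system needs $\Omega(\sqrt l)$.

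**Keywords.** Alternating direction method; Self-adaptive penalty; Monotone operator; Lower complexity bound; Reweighted least squares.

## 1. INTRODUCTION

This paper concerns the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{l\times n_i}$, $b\in\mathbb R^l$, and each $\theta_i$ is closed, proper and convex. Sign constraints can be included in $\theta_i$. Replacing $\partial\theta_i$ by a monotone operator $T_i$ in the optimality conditions gives the structured variational inequality of finding $(x,\lambda)$ with

$$A_i^\top\lambda\in T_i(x_i)\quad(i=1,\dots,m),\qquad \sum_{i=1}^mA_ix_i=b.\tag{1.2}$$

An alternating direction method (ADM) treats each block separately, through subproblems

$$0\in T_i(x_i)+A_i^\top H(A_ix_i-c),\tag{1.3}$$

where $H$ is a positive definite penalty matrix. Its speed depends strongly on $H$. Variable and self-adaptive penalties were studied in [11, 13], and remain an active subject [22, 23].

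For $m=3$ and nonnegative variables, Bnouhachem [3] proposed a prediction–correction ADM with square quadratic proximal (SQP) terms. That method has a diagonal penalty matrix, adjusts one scalar parameter automatically, and stops when a residual is small in the maximum norm. This leads to the question studied here: *if the whole penalty matrix may be adjusted at every step, how fast can the maximum-norm error decrease?*

With a fixed penalty, the Euclidean $O(1/k)$ analysis [12] gives $O(\sqrt l/k)$ for solutions with bounded entries and multipliers bounded in $\ell_1$. We prove the following.

- Given such bounds on a solution, a diagonal self-adaptive rule attains $O(\sqrt l/k^{3/2})$ for a budget of $k\le l^{1-\delta}$ iterations. For budgets up to $l/2$ it loses at most a factor $O(\log l)$ (Theorem 4.1).
- For large $l$ and $l^{1/3}\le k\le l/40$, no deterministic method that sees the blocks only through $k$ subproblems (1.3) has a smaller worst-case order (Theorem 5.1). The matrices $H$, the centers $c$, the order of the blocks and all other computations are unrestricted.
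- In the same model, minimizing $\|x\|_p$ over an affine subspace within a constant factor needs $\Omega(l^{(p-2)/(3p-2)})$ weighted least-squares solves, for fixed $2<p\le\infty$ (Theorem 5.2). Finding a nonnegative point of a strictly feasible affine subspace needs more than $\sqrt l/256$ solves (Theorem 5.3).

The closest upper bounds come from regression. Reweighting methods solve maximum-norm problems over an affine subspace with about $l^{1/3}$ least-squares solves [4, 6, 9]. The exponent $(p-2)/(3p-2)$ was attained in [1], and path-following methods use about $\sqrt l$ solves [18]. Theorem 4.1 extends the first bound to several arbitrary monotone blocks. Theorems 5.2 and 5.3 show that none of these three exponents can be lowered in the deterministic black-box model.

Earlier lower bounds concern scalar proximal parameters in the Euclidean norm [14, 21], minimization over small balls [4], or methods that follow a central path [2, 8]. We know of none that allows arbitrary adaptively chosen weight matrices.

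Our lower bounds do not cover randomized methods, or methods that inspect the description of a block. Nor do they cover nonquadratic terms inside the subproblem of an unknown block; nonquadratic regularization can give nearly dimension-free rates [5, 19]. Theorem 5.3 does allow any treatment of the nonnegative orthant, including SQP and barrier terms.

## 2. THE PROPOSED METHOD

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=\langle u,Hu\rangle$, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. Fix $b_1,\dots,b_m\in\mathbb R^l$ with $\sum_ib_i=b$, and put

$$\mathscr X_R=\Big\{x:\ \sum_iA_ix_i=b,\ \ \|A_ix_i-b_i\|_\infty\le R\ \text{ for all } i\Big\}.$$

**Assumption A.** Each $T_i$ is monotone, and (1.3) is solvable for every $c$ and every positive definite diagonal $H$. This holds, for example, if $T_i$ is maximal monotone and $A_i$ has full column rank.

**Assumption B.** Numbers $R,\Lambda>0$ are given such that (1.2) has a solution with $x^*\in\mathscr X_R$ and $\|\lambda^*\|_1\le\Lambda$.

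**Algorithm 2.1.**

**Step 0.** *Initialization.* Choose $\tau\ge2$ and set

$$\rho=2R\sqrt\tau,\qquad N=1+\lfloor\log_\tau(3l)\rfloor,\qquad \beta=\frac{6N\Lambda\rho}{lR^2}.\tag{2.1}$$

Let $H_0=\beta I$, $v_1^0=\dots=v_m^0=0$, $\lambda^0=0$ and $k=0$. We write $H_k=\operatorname{diag}(h_1^k,\dots,h_l^k)$.

**Step 1.** *Prediction.* For each $i$, find $\tilde x_i^k$ with

$$A_i^\top(\lambda^k-H_kd_i^k)\in T_i(\tilde x_i^k),\qquad\text{where } d_i^k=A_i\tilde x_i^k-b_i-v_i^k.\tag{2.2}$$

Put $r^k=\frac1m\sum_id_i^k$.

**Step 2.** *Correction.* Let $\gamma_k=\min\{1,\rho/\|r^k\|_\infty\}$, with $\gamma_k=1$ if $r^k=0$, and set

$$\hat v_i^k=v_i^k+\gamma_k(d_i^k-r^k),\qquad \lambda^{k+1}=\lambda^k-\gamma_kH_kr^k.\tag{2.3}$$

**Step 3.** *Adjustment.* For each row $j$ and all $i$, set

$$(h_j^{k+1},\,v_{ij}^{k+1})=\begin{cases}(\tau h_j^k,\ \hat v_{ij}^k/\tau)&\text{if }|\lambda_j^{k+1}|>\rho h_j^k,\\ (h_j^k,\ \hat v_{ij}^k)&\text{otherwise.}\end{cases}\tag{2.4}$$

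Increase $k$ by one and return to Step 1.

Both updates preserve $\sum_iv_i^k=0$. Hence $mr^k=\sum_iA_i\tilde x_i^k-b$. The output after $k$ iterations is

$$\bar x^k=\sum_{t<k}\gamma_t\tilde x^t\Big/\sum_{t<k}\gamma_t.$$

**Remark 2.1.** *Step 1 consists of $m$ independent subproblems (1.3), and Steps 2 and 3 cost $O(ml)$ operations. With $\gamma_k=1$ and no adjustment, the algorithm is Spingarn's decomposition method [20]. Raising the weights of badly violated rows is the width-reduction idea of [6]. Dividing $\hat v_{ij}^k$ by $\tau$ is a dual-averaging step in the sense of [17].*

## 3. BASIC RESULTS

Assumptions A and B are in force in Sections 3 and 4. We use three counters for the first $k$ iterations:

- $\nu_k$ is defined by $\max_jh_j^k=\beta\tau^{\nu_k-1}$;
- $D_k$ is the number of $t<k$ with $\gamma_t<1$;
- $S_k$ is the sum of $h_j^t$ over all pairs $(t,j)$, $t<k$, at which the first case of (2.4) occurs.

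**Lemma 3.1.** *For every $k$, $\ \big\|\sum_{t<k}\gamma_tr^t\big\|_\infty\le3\rho\nu_k$.*

*Proof.* Suppose that $|\lambda_j^t|\le\rho h_j^t$, which holds for $t=0$. Since $\gamma_t\|r^t\|_\infty\le\rho$, we get $|\lambda_j^{t+1}|\le2\rho h_j^t$. By (2.4) and $\tau\ge2$, it follows that $|\lambda_j^{t+1}|\le\rho h_j^{t+1}$. So these bounds hold for all $t$.

If $h_j^t=h$ for $t_0\le t\le t_1$, then

$$\Big|\sum_{t=t_0}^{t_1}\gamma_tr_j^t\Big|=\frac{|\lambda_j^{t_0}-\lambda_j^{t_1+1}|}{h}\le3\rho.$$

The first $k$ iterations split into at most $\nu_k$ such runs. ∎

For $x$ with $\sum_iA_ix_i=b$, define

$$G_t(x)=\sum_i\langle\lambda^t-H_td_i^t,\ A_i(\tilde x_i^t-x_i)\rangle.$$

By (2.2) and monotonicity,

$$G_t(x)\ge\sum_i\langle\xi_i,\tilde x_i^t-x_i\rangle\qquad\text{whenever }\xi_i\in T_i(x_i).\tag{3.1}$$

If $T_i=\partial\theta_i$, we also have $G_t(x)\ge\theta(\tilde x^t)-\theta(x)$.

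**Lemma 3.2.** *For every $x\in\mathscr X_R$ and every $k$,*

$$\frac2m\sum_{t<k}\gamma_tG_t(x)+\beta\rho^2D_k+\tau R^2S_k\le l\beta R^2.\tag{3.2}$$

*Proof.* Put $v_i^x=A_ix_i-b_i$ and

$$\Psi(v,\lambda,H)=\sum_i\Big(\frac12\|v_i\|_H^2-\langle Hv_i,v_i^x\rangle\Big)+\frac m2\|\lambda\|_{H^{-1}}^2.$$

We omit the iteration index. Since $A_i(\tilde x_i-x_i)=d_i+v_i-v_i^x$ and $\sum_i(v_i-v_i^x)=0$,

$$G(x)=m\langle\lambda,r\rangle-\sum_i\langle Hd_i,v_i-v_i^x\rangle-\sum_i\|d_i\|_H^2.$$

Also, $\sum_i\|d_i-r\|_H^2+m\|r\|_H^2=\sum_i\|d_i\|_H^2$. Expanding the squares shows that Step 2 changes $\Psi$ by exactly

$$-\gamma G(x)-\gamma\Big(1-\frac\gamma2\Big)\sum_i\|d_i\|_H^2.\tag{3.3}$$

This is at most $-\gamma G(x)-\frac m2\gamma\|r\|_H^2$. If $\gamma<1$, then $\gamma\|r\|_H^2\ge\beta\rho\|r\|_\infty\ge\beta\rho^2$.

Step 3 leaves $Hv_i$ unchanged and does not increase $\|v_i\|_H^2$. Each adjusted row lowers the last term of $\Psi$ by

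$$\frac m2\Big(1-\frac1\tau\Big)\frac{\lambda_j^2}{h_j}\ge\frac m4\rho^2h_j=m\tau R^2h_j.$$

Initially $\Psi=0$. After $k$ iterations,

$$\Psi\ge-\frac12\sum_i\|v_i^x\|_{H_k}^2\ge-\frac m2R^2\operatorname{tr}H_k\ge-\frac m2R^2(l\beta+\tau S_k).$$

Summing the changes of $\Psi$ and multiplying by $2/m$ gives (3.2). ∎

**Theorem 3.1.** *For every $k$, $\ \nu_k\le N$ and $D_k\le l/(2\tau)$.*

*Proof.* Taking $x=x^*$ and $\xi_i=A_i^\top\lambda^*$ in (3.1) gives $G_t(x^*)\ge m\langle\lambda^*,r^t\rangle$. By Lemmas 3.1 and 3.2 and (2.1),

$$\beta\rho^2D_k+\tau R^2S_k\le l\beta R^2+6\Lambda\rho\nu_k=l\beta R^2\Big(1+\frac{\nu_k}N\Big).\tag{3.4}$$

If $\nu_k=N+1$, then $\tau S_k\ge\beta\tau^N>3l\beta$, which contradicts (3.4). Since $\nu_0=1$ and $\nu_k$ increases by at most one per iteration, $\nu_k\le N$ always holds. Then (3.4) gives $D_k\le2lR^2/\rho^2=l/(2\tau)$. ∎

## 4. THE CONVERGENCE OF THE PROPOSED METHOD

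**Theorem 4.1.** *Let Assumptions A and B hold, let $k\ge l/\tau$, and put $\varepsilon_k=12mNR\sqrt\tau/k$. Then*

$$\Big\|\sum_iA_i\bar x_i^k-b\Big\|_\infty\le\varepsilon_k,\qquad \sum_i\langle\xi_i,\bar x_i^k-x_i\rangle\le\Lambda\varepsilon_k$$

*for all $x\in\mathscr X_R$ and $\xi_i\in T_i(x_i)$. If $T_i=\partial\theta_i$, then also $|\theta(\bar x^k)-\theta(x^*)|\le\Lambda\varepsilon_k$.*

*In particular, for a budget $k\le l/2$, the choice $\tau=l/k$ gives*

$$\varepsilon_k\le12mR\Big(1+\frac{\ln(3l)}{\ln(l/k)}\Big)\frac{\sqrt l}{k^{3/2}}.\tag{4.1}$$

*Proof.* By Theorem 3.1, $\sum_{t<k}\gamma_t\ge k-D_k\ge k/2$. Lemma 3.1 therefore bounds the constraint residual by $6m\rho N/k=\varepsilon_k$. By (3.2),

$$\frac{\sum_{t<k}\gamma_tG_t(x)}{\sum_{t<k}\gamma_t}\le\frac{ml\beta R^2}{k}=\Lambda\varepsilon_k.$$

Together with (3.1), this proves the second inequality. In the convex case it gives $\theta(\bar x^k)-\theta(x^*)\le\Lambda\varepsilon_k$ by Jensen's inequality. Finally,

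$$\theta(\bar x^k)-\theta(x^*)\ge\Big\langle\lambda^*,\sum_iA_i\bar x_i^k-b\Big\rangle\ge-\Lambda\varepsilon_k.\qquad∎$$

**Theorem 4.2.** *Suppose in addition that each $T_i$ is maximal monotone and each $A_i$ has full column rank. Then $(\tilde x^k,\lambda^k)$ converges to a solution of (1.2).*

*Proof.* By Theorem 3.1, $H_k=H$ is constant and $\gamma_k=1$ for all large $k$. For any solution $(x',\lambda')$, put

$$\Phi_k=\frac12\sum_i\|v_i^k-(A_ix_i'-b_i)\|_H^2+\frac m2\|\lambda^k-\lambda'\|_{H^{-1}}^2.$$

Identity (3.3) holds for every feasible $x$, and $G_k(x')\ge m\langle\lambda',r^k\rangle$. Hence $\Phi_{k+1}\le\Phi_k-\frac12\sum_i\|d_i^k\|_H^2$ for large $k$.

Thus $(v^k,\lambda^k)$ is bounded and $d_i^k\to0$. The rank condition makes $\tilde x^k$ bounded. Since the graphs of the $T_i$ are closed, (2.2) shows that any cluster point of $(\tilde x^k,\lambda^k)$ solves (1.2). For this solution, $\Phi_k$ is eventually nonincreasing and tends to zero along a subsequence. So $\Phi_k\to0$, and the assertion follows. ∎

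## 5. LOWER COMPLEXITY BOUNDS

Take $m=2$, $A_1=I$, $A_2=-I$ and $b=b_1=b_2=0$. Let $\theta_1,\theta_2$ be the indicator functions of closed convex sets $P_+,P_-\subset\mathbb R^l$. Further blocks fixed at zero can be added, so the bounds also apply to three or more blocks.

**Definition 5.1.** *A call is a triple $(\sigma,H,c)$, where $\sigma=\pm1$, $H$ is symmetric positive definite and $c\in\mathbb R^l$. Its answer is*

$$\operatorname{argmin}\{\|x-c\|_H:\ x\in P_\sigma\}.$$

*A deterministic $k$-call method makes $k$ calls and returns a point $\hat x$. Each call, and the output, may be any function of the preceding answers. The error is $\max_\sigma\operatorname{dist}_\infty(\hat x,P_\sigma)$.*

Minimizing any strictly convex quadratic over one set is a call, so multipliers and quadratic proximal terms are covered. A method that makes fewer calls can be padded with unused ones.

### 5.1. A chain of answers

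We build the instance while the method runs, in the manner of [16]. Fix a method and a vector $z_0$. When call $t$, say $(\sigma_t,H_t,c_t)$, is made, let $\mathscr L_t$ be the list of the $4t-1$ vectors

$$z_0,\quad H_tc_t,\quad H_tz_{t-1},\qquad\text{and}\qquad u_s,\ w_s,\ q_s,\ H_ty_s\quad(1\le s<t).$$

We choose $u_t$ and $w_t$ such that

$$u_t,w_t\perp\mathscr L_t,\qquad u_t\perp w_t,\qquad\|u_t\|_{H_t}=\|w_t\|_{H_t},\tag{5.1}$$

where $\perp$ is Euclidean orthogonality, and set

$$y_t=z_{t-1}+u_t+w_t,\qquad z_t=z_{t-1}+2u_t.\tag{5.2}$$

The answer $x_t$ is the $H_t$-projection of $c_t$ onto $\operatorname{aff}\{y_s:s\le t,\ \sigma_s=\sigma_t\}$, and $q_t=H_t(x_t-c_t)$. Note that $z_0,u_1,w_1,\dots,u_k,w_k$ are mutually orthogonal.

**Lemma 5.1.** *Let $\zeta\perp q_1,\dots,q_k$, and put*

$$z=z_k+\zeta,\qquad P_\sigma=\operatorname{aff}\big(\{y_t:\sigma_t=\sigma\}\cup\{z\}\big).\tag{5.3}$$

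*On this instance, the method makes the same calls and receives the answers $x_1,\dots,x_k$.*

*Proof.* The vector $x_t-c_t$ is a linear combination of $c_t$, $z_{t-1}$, $y_1,\dots,y_{t-1}$ and $u_t+w_t$. By (5.1), $u_t-w_t$ is $H_t$-orthogonal to each of them. Therefore

$$\langle q_t,z_t-y_t\rangle=\langle q_t,u_t-w_t\rangle=0.$$

The vectors $z-z_t$ and $y_s-z_t$, $s>t$, are combinations of $\zeta$ and of $u_{s'},w_{s'}$ with $s'>t$. So they too are orthogonal to $q_t$. By the definition of $x_t$, we also have $q_t\perp y_s-y_t$ when $s\le t$ and $\sigma_s=\sigma_t$.

Thus $q_t$ is orthogonal to all directions of $P_{\sigma_t}$. Since $x_t\in P_{\sigma_t}$, it is the true answer. Induction on $t$ completes the proof. ∎

The answers are built from both $u_t$ and $w_t$, whereas the solution $z$ contains only the $u_t$. We shall make $u_t$ flat and $w_t$ concentrated on one coordinate. This is possible for every $H_t$ because large subspaces of $\ell_\infty^l$ are far from Euclidean, cf. [10]. To keep $z$ bounded we freeze its large coordinates, as in [15].

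### 5.2. The main lower bound

**Lemma 5.2.** *Let $2\ln(4l^2)\le k\le l/40$, $z_0=0$ and $W=\sqrt{l/(640k)}$. The vectors in (5.1) can be chosen so that $\|z_k\|_\infty\le3/4$ and some $\phi\in\operatorname{span}\{w_1,\dots,w_k\}$ satisfies*

$$\langle\phi,y_t\rangle=\sigma_tW\quad(1\le t\le k),\qquad\|\phi\|_1\le17k,\qquad\|\phi\|^2\le2k.\tag{5.4}$$

*Proof.* We also construct vectors $g_t$, with $g_0=0$, and maintain

$$\|z_t\|_\infty\le\frac34,\qquad\|z_t\|^2\le\frac{tl}{16k},\qquad\|g_t\|^2\le\frac{225\,tk}{l}.\tag{5.5}$$

Consider call $t$ and write $H=H_t$. The set $F=\{j:|z_{t-1,j}|>1/2\}$ has at most $l/4$ elements, by (5.5). Let $V$ be the space of vectors that vanish on $F$ and are orthogonal to $\mathscr L_t$. Let $\Pi$ be the orthogonal projector onto $V$. Since $V\ne\{0\}$, the number $\kappa=\operatorname{tr}(\Pi H\Pi)$ is positive.

*The flat vector.* Let $\chi$ be uniform on $\{\pm1\}^l$. Then $\mathbb E\|\Pi\chi\|_H^2=\kappa$, and $\|\Pi\chi\|_H^2\le l\kappa$ for every $\chi$. The rows of $\Pi$ have norm at most one, so Hoeffding's inequality gives

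$$\mathbb P\big(\|\Pi\chi\|_\infty>\sqrt k\big)\le2le^{-k/2}\le\frac1{2l}.$$

This event contributes at most $\kappa/2$ to the expectation. Hence some $\chi$ outside it has $\|\Pi\chi\|_H^2\ge\kappa/2$. The vector $\hat u=\Pi\chi/(8\sqrt k)$ then satisfies

$$\|\hat u\|_\infty\le\frac18,\qquad\|\hat u\|^2\le\frac l{64k},\qquad\|\hat u\|_H^2\ge\frac\kappa{128k}.\tag{5.6}$$

*The concentrated vector.* Let $\Pi'$ be the orthogonal projector onto $V\cap\hat u^\perp$. For $j\notin F$, put $f_j=e_j-\Pi'e_j$. Then $f_j=Qe_j$, where $Q$ projects orthogonally onto the complement of $V\cap\hat u^\perp$ among the vectors vanishing on $F$. The rank of $Q$ is at most $4k$. Summing over $j\notin F$, we get

$$\sum_j\|f_j\|^2\le4k,\qquad\sum_j\|\Pi'e_j\|_H^2\le\kappa,\qquad\sum_j\langle f_j,g_{t-1}\rangle^2\le\|g_{t-1}\|^2.$$

In each sum, fewer than $l/5$ terms exceed $5/l$ times the stated bound. Since $l/4+3l/5<l$, there is an index $j=j_t\notin F$ with

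$$\|f_j\|^2\le\frac{20k}l,\qquad\|\Pi'e_j\|_H^2\le\frac{5\kappa}l,\qquad|\langle f_j,g_{t-1}\rangle|\le\sqrt{5/l}\,\|g_{t-1}\|.\tag{5.7}$$

Put $a_t=\Pi'e_j$ and $w_t=Wa_t$. Then $\|a_t\|^2=1-\|f_j\|^2\ge1/2$, and

$$\|w_t\|_H^2\le\frac{5W^2\kappa}l=\frac\kappa{128k}\le\|\hat u\|_H^2.$$

Thus $u_t=\omega\hat u$ satisfies (5.1) for some $\omega\in(0,1]$. The first two bounds in (5.5) persist, by (5.6) and because $u_t$ vanishes on $F$ and is orthogonal to $z_{t-1}$.

*The separating vector.* Put $\alpha_t=\sigma_t/\|a_t\|^2$ and $g_t=g_{t-1}+\alpha_tf_j$. We have $|\alpha_t|\le2$ and $\|g_{t-1}\|\le15k/\sqrt l$. So (5.7) gives

$$\|g_t\|^2-\|g_{t-1}\|^2\le\big(60\sqrt5+80\big)\frac kl\le\frac{225k}l.$$

This completes the induction. Now define

$$\phi=\sum_t\alpha_ta_t=\sum_t\alpha_te_{j_t}-g_k.$$

Mutual orthogonality gives $\langle\phi,y_t\rangle=\alpha_tW\|a_t\|^2=\sigma_tW$ and $\|\phi\|^2=\sum_t\|a_t\|^{-2}\le2k$. Finally, $\|\phi\|_1\le2k+\sqrt l\,\|g_k\|\le17k$. ∎

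**Theorem 5.1.** *Let $2\ln(4l^2)\le k\le l/40$. For every deterministic $k$-call method, there are affine subspaces $P_+,P_-\subset\mathbb R^l$ with a common point in $[-1,1]^l$ on which the error is at least*

$$\Big(8+\frac{431\,k^{3/2}}{\sqrt l}\Big)^{-1}.$$

*Proof.* Run the construction of Lemma 5.2, and let $\hat x$ be the output. Choose a vertex $\chi$ of the polytope

$$\{\chi\in[-1,1]^l:\ \chi\perp\hat x,\ \ \chi\perp u_t,w_t,q_t\ \text{ for all }t\}.$$

There are $3k+1$ equations, so at least $l-3k-1\ge l/2$ coordinates of $\chi$ equal $\pm1$. Take $\zeta=\chi/4$ in (5.3). Then $z\in P_+\cap P_-$ and $\|z\|_\infty\le1$. By Lemma 5.1, the method returns $\hat x$ on this instance.

Put $\psi=4W\chi/\|\chi\|^2$. Then

$$\|\psi\|_1\le8W,\qquad\langle\psi,z\rangle=W,\qquad\langle\psi,y_t\rangle=\langle\psi,\hat x\rangle=\langle\phi,z\rangle=0.$$

By (5.4), it follows that

$$\langle\phi+\sigma\psi,x\rangle=\sigma W\qquad\text{for all }x\in P_\sigma.\tag{5.8}$$

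At $\hat x$, both functionals $\phi\pm\psi$ take the value $\langle\phi,\hat x\rangle$. For one sign $\sigma$, this value differs from $\sigma W$ by at least $W$. For that sign,

$$\operatorname{dist}_\infty(\hat x,P_\sigma)\ge\frac W{\|\phi+\sigma\psi\|_1}\ge\frac W{17k+8W}.$$

The claim follows because $17\sqrt{640}<431$. ∎

Let $E(l,k)$ be the infimum, over deterministic $k$-call methods, of the worst error on pairs of closed convex sets with a common point in $[-1,1]^l$.

**Corollary 5.1.** *There is an absolute constant $C$ such that, for all large $l$ and $l^{1/3}\le k\le l/40$,*

$$\frac1{439}\,\frac{\sqrt l}{k^{3/2}}\ \le\ E(l,k)\ \le\ C\,\frac{\ln l}{\ln(l/k)}\,\frac{\sqrt l}{k^{3/2}}.$$

*In particular, $E(l,k)=\Theta(\sqrt l/k^{3/2})$ for $l^{1/3}\le k\le l^{1-\delta}$ and fixed $\delta>0$. Diagonal penalties attain this order.*

*Proof.* The lower bound is Theorem 5.1, since $k^{3/2}\ge\sqrt l$. For the upper bound, Assumption B holds with $R=\Lambda=1$ and $\lambda^*=0$. Run $\lfloor k/2\rfloor$ iterations of Algorithm 2.1, return the first block of the average, and apply (4.1). ∎

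### 5.3. One affine block

Suppose now that there is only one unknown set $P=\{x:Ax=b\}$. Each call is then a weighted least-squares solve, and we take $\sigma_t=1$ throughout.

**Theorem 5.2.** *Let $2<p\le\infty$ and $2\ln(4l^2)\le k\le l/40$. For every deterministic $k$-call method whose output lies in $P$, there is an affine subspace $P\subset\mathbb R^l$ such that*

$$\|\hat x\|_p\ \ge\ \frac{l^{1/2-1/p}}{431\,k^{3/2-1/p}}\ \min_{x\in P}\|x\|_p,\qquad\hat x\ne0.$$

*Hence, for fixed $p$, a constant-factor approximation needs $\Omega(l^{(p-2)/(3p-2)})$ calls. For $p=\infty$ this is $\Omega(l^{1/3})$.*

*Proof.* Take $P=P_+$ from the proof of Theorem 5.1. Then $\min_{x\in P}\|x\|_p\le\|z\|_p\le l^{1/p}$. Since $\hat x\in P$ and $\psi\perp\hat x$, (5.8) gives $\langle\phi,\hat x\rangle=W$. For the exponent $p'$ conjugate to $p$, Hölder's inequality and (5.4) give

$$\|\phi\|_{p'}\le\|\phi\|_1^{1-2/p}\|\phi\|^{2/p}\le17k^{1-1/p}.$$

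Thus $\|\hat x\|_p\ge W/(17k^{1-1/p})$, which proves the claim. ∎

For sign constraints we need to control the individual entries of the vectors $f_j$. The next lemma is a form of the reweighting theorem of Cohen et al. [7]; we include a proof.

**Lemma 5.3.** *Let $M\in\mathbb R^{n\times d}$ and $\eta>0$. There are a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $d/\eta$ of them different from one, and a symmetric matrix $0\preceq Q\preceq I$, such that*

$$Q_{jj}\le\eta\quad\text{for all }j,\qquad M^\top\Omega(I-Q)=0.$$

*Proof.* For $\epsilon>0$, consider

$$\eta\sum_js_j-\ln\det(\epsilon I+M^\top\Omega^2M),\qquad\Omega=\operatorname{diag}(e^{s_j/2}),$$

on the set $s\le0$. This function is at most $\eta\sum_js_j-d\ln\epsilon$, so it has a maximizer. Its $j$th partial derivative is $\eta-Q_{jj}$, where

$$Q=\Omega M(\epsilon I+M^\top\Omega^2M)^{-1}M^\top\Omega.$$

At the maximizer, $Q_{jj}\le\eta$, with equality whenever $s_j<0$. Since $\operatorname{tr}Q\le d$, at most $d/\eta$ of the $s_j$ are negative. The singular value decomposition of $\Omega M$ shows that $0\preceq Q\preceq I$ and that $M^\top\Omega(I-Q)$ has spectral norm at most $\sqrt\epsilon/2$. Let $\epsilon\to0$ along a subsequence on which $(\Omega,Q)$ converges. ∎

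**Theorem 5.3.** *Let $1\le k\le\sqrt l/256$. For every deterministic $k$-call method, there is an affine subspace $P\subset\mathbb R^l$ containing a point $z$ with*

$$z\ge\tfrac18\mathbf 1,\qquad\langle\mathbf 1,z\rangle=l,$$

*for which the output does not belong to $P\cap\mathbb R_+^l$.*

*Proof.* Use the chain with $z_0=\mathbf 1$, and put $\eta=16k/l$. We construct vectors $g_t$ and $g_t'$, both initially zero, such that

$$\|g\|_\infty\le\frac34,\qquad\|g\|^2\le784\,tk\qquad\text{for }g\in\{g_t,g_t'\}.\tag{5.9}$$

At call $t$, let $F$ be the set of coordinates where $g_{t-1}$ or $g_{t-1}'$ exceeds $1/2$ in absolute value. Then $|F|\le8\cdot784k^2\le l/4$.

We claim that, for any list of at most $4k$ vectors, there is a vector $a=e_j-f$ orthogonal to the list, such that $f$ vanishes on $F$ and

$$\|f\|_\infty\le\eta,\qquad\|f\|^2\le\eta,\qquad|\langle f,g\rangle|\le28k\sqrt{5/l}\quad\text{for }g\in\{g_{t-1},g_{t-1}'\}.\tag{5.10}$$

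To see this, apply Lemma 5.3 to the matrix whose columns are the listed vectors restricted to the complement of $F$. Extend $\Omega$ and $Q$ by zero. At least $l/2$ indices $j\notin F$ have $\Omega_{jj}=1$. For these, put $f_j=\Omega Qe_j$. Then $e_j-f_j=\Omega(I-Q)e_j$ is orthogonal to the list.

The first two bounds in (5.10) follow from $|Q_{ij}|\le\sqrt{Q_{ii}Q_{jj}}$ and $Q^2\preceq Q$. Also $\sum_j\langle f_j,g\rangle^2\le\|g\|^2\le(28k)^2$. So the third bound fails for fewer than $2l/5$ indices, and the claim follows. Note that $\|a\|^2\ge(1-\eta)^2\ge1/2$.

Apply the claim to $\mathscr L_t$, and then to $\mathscr L_t$ enlarged by the vector just found. This gives orthogonal vectors $a_t=e_{i_t}-f$ and $a_t'=e_{j_t}-f'$. Name them so that $\|a_t\|_{H_t}\ge\|a_t'\|_{H_t}$. Then (5.1) holds with

$$w_t=-\sqrt l\,a_t',\qquad u_t=\omega_t\sqrt l\,a_t$$

for some $\omega_t\in(0,1]$. Put

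$$\alpha_t=\frac{2\sqrt l}{\|a_t'\|^2},\qquad g_t=g_{t-1}+2\omega_t\sqrt l\,f,\qquad g_t'=g_{t-1}'+\alpha_tf'.$$

Both coefficients are at most $4\sqrt l$. By (5.10), each increment vanishes on $F$ and has maximum norm at most $64k/\sqrt l\le1/4$. It increases the squared Euclidean norm by at most $(224\sqrt5+256)k\le784k$. Thus (5.9) persists.

After the last call, (5.9) gives

$$z_k=\mathbf 1+\sum_t2\omega_t\sqrt l\,e_{i_t}-g_k\ge\tfrac14\mathbf 1,$$

$$\phi:=\mathbf 1+\sum_t\alpha_ta_t'=\mathbf 1+\sum_t\alpha_te_{j_t}-g_k'\ge\tfrac14\mathbf 1.$$

By mutual orthogonality, $\langle\mathbf 1,z_k\rangle=l$ and

$$\langle\phi,y_t\rangle=l-\alpha_t\sqrt l\,\|a_t'\|^2=-l\qquad\text{for all }t.$$

Since $\phi\ge0$, the set $\operatorname{aff}\{y_1,\dots,y_k\}$ contains no nonnegative point.

Choose $\zeta$ with $\|\zeta\|_\infty=1/8$, orthogonal to $\hat x$, to $\mathbf 1$ and to all $u_t,w_t,q_t$. This is possible because $3k+2<l$. Define $z$ and $P=P_+$ by (5.3). Then $z$ has the stated properties, and Lemma 5.1 applies.

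Suppose that $\hat x\in P$, and write it as an affine combination of $z$ and the $y_t$. Taking the inner product with $\zeta$ shows that the coefficient of $z$ is zero. Hence $\hat x\in\operatorname{aff}\{y_1,\dots,y_k\}$, so $\hat x$ is not nonnegative. ∎

## 6. THE CONCLUSION

For deterministic methods that access the blocks only through quadratic penalties, the optimal maximum-norm error has order $\sqrt l/k^{3/2}$ when $l^{1/3}\le k\le l^{1-\delta}$. A diagonal rule attains it, given bounds on a solution, and dense penalty matrices cannot improve it. In the same model, the exponents of reweighted least squares and of path-following methods cannot be lowered.

A logarithmic gap remains when $k$ is close to $l$. We have not determined whether randomization helps, or the dependence on the accuracy in the setting of Theorem 5.3. The results are worst-case bounds, and we report no numerical experiments.
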